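\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\sur}[1]{\langle #1\rangle}

\title[A phase transition for reconstructing normal networks]{A phase transition in the sequence length needed to reconstruct normal phylogenetic networks under a recombination-mutation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the recombination-mutation model of Francis and Moulton, each reticulation of a phylogenetic network changes its parent with probability $p$ from one site of an alignment to the next, and letters mutate with parameter $\mu$ along every arc. Their identifiability theorem leaves open how long an alignment must be before the network can be recovered. We prove that if $\mu$ and $p/\mu$ are below constants depending only on the alphabet, then every normal network with $n$ leaves can be reconstructed from $O(p^{-1}\log n)$ sites, whatever its level, depth or number of reticulations. This order is optimal. For the same class, exponentially many sites are necessary when $p$ is close to $1/2$, and also for every $p>0$ once $\mu$ passes the ancestral reconstruction threshold of the binary tree. Thus linkage between sites, at a strength that does not depend on $n$, can reduce the data requirement from exponential to logarithmic. The main step is to show that two typical evolutionary histories with the same alignment must lie on the same network.
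\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories that involve recombination or hybridization. To infer one from a sequence alignment, we need the network to be identifiable, and we also need its signal to show in an alignment of realistic length. For trees the second requirement is well understood. With bounded branch lengths, polynomially many sites suffice for a tree with $n$ leaves \cite{ESSW}. In the two-state model with discretized branch lengths there is a phase transition: $O(\log n)$ sites suffice below a critical mutation probability, and a power of $n$ is necessary above it \cite{Mossel03,Mossel04,DMR}.

For networks, most work has concerned identifiability. There are results for level-1 networks \cite{Gross,Brits}, for some level-2 networks \cite{Englander} and, under coalescent models, for a class of galled tree-child networks \cite{Allman}. The closest work on sequence length is that of Frohn, Holtgrefe, van Iersel, Jones and Kelk \cite{Frohn}. They consider level-1 networks, whose cycles are disjoint, with independent sites. For fixed mutation probabilities their bound is logarithmic when the depth and the cycle lengths are bounded, and polynomial when these are logarithmic. There are also finite-sample guarantees for random pedigrees \cite{Kim}. We know of no published bound of this kind that covers all networks in a class of unbounded level.

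Francis and Moulton \cite{FM}, adapting a model of Thatte for pedigrees \cite{Thatte}, introduced a model $RM(\mu,p)$ in which neighbouring sites are linked. Each reticulation keeps its parent from one site to the next, except with probability $p$, and $\mu$ is the mutation parameter. The value $p=1/2$ gives independent sites. Their main result distinguishes tree-child networks that have equally many reticulations, none adjacent to the root. In its proof $p$ is chosen, depending on the networks, so small that the whole alignment is likely to evolve on one tree. They expressed the hope that the model would lead to reliable ways of constructing networks.

In this paper we show that reliable reconstruction is possible from very short alignments, for all \emph{normal} networks \cite{Willson}. These are the tree-child networks in which no arc is a shortcut. They can have up to $n-2$ reticulations, all in one biconnected component. Our main result, Theorem~\ref{t:main}, says that if $\mu\le\mu_0$ and $p\le c_0\mu$, where $\mu_0$ and $c_0$ depend only on the alphabet, then
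\[
O\big(p^{-1}\log (n/\varepsilon)\big)
\]
sites determine any normal network, including its root, with probability $1-\varepsilon$. Nothing about the network has to be known in advance. The order $p^{-1}\log n$ is optimal (Theorem~\ref{t:log}). Note that $p$ need not decrease with $n$. A network with linearly many reticulations then changes its tree in about $pn$ places between any two consecutive sites, so the alignment cannot be cut into pieces that evolved on a single tree.

Some restriction on each parameter is unavoidable. Theorem~\ref{t:exp} shows that $e^{\Omega(n)}$ sites are necessary if $p$ is close to $1/2$, however small $\mu$ may be. The same is true for every $p>0$ if $\mu$ is so large that ancestral states cannot be reconstructed on the binary tree. Hence there is a transition in each parameter between logarithmic and exponential sequence length (Corollary~\ref{c:phase}), a much larger jump than for trees.

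The source of the transition can be seen in a ladder: two long paths, joined by rungs that are reticulations. To reconstruct it we must decide which top end belongs with which bottom end. At a single site, the two sides are confused with a fixed probability at every rung. But the choices made at the rungs persist along the alignment, so a confusion at one site can be corrected from its neighbours. The problem is therefore two-dimensional, and long-range order becomes possible.

Similar mechanisms occur in synchronization on grids \cite{Abbe} and in error correction with noisy measurements \cite{Dennis}. Our proof borrows the erosion idea of Toom \cite{Toom}, the counting of connected sets of faults used for sparse codes \cite{KP}, and recursive ancestral reconstruction \cite{Mossel04,DMR}. The exponential lower bound is an information-percolation argument in the spirit of \cite{EKPS,PW}. The main difficulty is that ancestral sequences cannot be estimated until the choices at the reticulations are known, and conversely, while the network itself is also unknown. We deal with this by comparing two complete explanations of the same data.

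The paper is organized as follows. Section~\ref{s:prelim} defines the networks and the model. In Section~\ref{s:comb} we cut a normal network into blocks, and show that it is determined by certain short distances in its spanning trees (Theorem~\ref{t:comb}). Section~\ref{s:typical} defines typical histories and shows that a random history is typical (Theorem~\ref{t:typical}). In Section~\ref{s:two} we prove that typical histories on different networks never give the same alignment (Theorem~\ref{t:rigid}). The main results are in Section~\ref{s:main}, and we end with a discussion of their limitations.

\section{Preliminaries}\label{s:prelim}

\subsection{Phylogenetic networks}

Throughout, $X$ is a linearly ordered set of $n\ge2$ taxa, and $[J]=\{1,\dots,J\}$. A \emph{phylogenetic network} $N$ on $X$ is an acyclic digraph, without parallel arcs, with vertices of four kinds. There is one \emph{root}, with no parent and two children. The \emph{leaves} have one parent and no child, and are the elements of $X$. A \emph{tree vertex} has one parent and two children, and a \emph{reticulation} has two parents and one child. An arc is a \emph{reticulation arc} if its head is a reticulation, and a \emph{tree arc} otherwise. We do not distinguish networks related by an isomorphism fixing $X$.

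Each vertex counts as its own ancestor and descendant. Two vertices are \emph{incomparable} if neither is an ancestor of the other. Distances in $N$ are measured in the underlying undirected graph.

The network is \emph{tree-child} if every vertex other than a leaf has a child that is not a reticulation. It is \emph{normal} if, in addition, it has no \emph{shortcut}, that is, no arc $(u,v)$ for which there is another directed path from $u$ to $v$. In a normal network the two children of a vertex are incomparable, and so are the two parents of a reticulation. In particular, no child of the root is a reticulation.

By a \emph{spanning tree} of $N$ we mean a tree $T$ obtained by deleting one of the two arcs into each reticulation. No vertices are suppressed, and $d_T(u,w)$ is the number of arcs on the path in $T$ between $u$ and $w$.

\subsection{The recombination-mutation model}

Fix an alphabet of $q\ge2$ letters, and let $0<\mu<1/q$ and $0<p\le1/2$. The model $RM(\mu,p)$ of \cite{FM} generates sites $t=1,\dots,L$ as follows.

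At the first site each reticulation chooses one of its two incoming arcs uniformly at random. Between consecutive sites it changes its choice with probability $p$. The chosen arcs and all tree arcs are \emph{active}. They form a spanning tree $T_t$, and we write $d_t$ for $d_{T_t}$.

At each site, every arc, active or not, is \emph{hit} with probability $q\mu$. The root receives a uniformly random letter. The head of an active arc receives a new uniformly random letter if the arc is hit, and otherwise copies the letter of the tail. All these random choices are independent. Thus an active arc changes a letter to each other letter with probability $\mu$, as in \cite{FM}. Given the spanning trees, the active arcs change letters independently, each with probability
\[
\nu=(q-1)\mu .
\]

A \emph{history} on $N$ is a possible outcome of this process. It records, at every site, the active arcs, the hit arcs and the letters of all vertices. Its \emph{alignment} consists of the letters of the leaves, and is all that we observe. A reticulation \emph{switches} in an interval of sites if its active arc is not the same at all of them.

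We shall use the inequalities of Chernoff and of Azuma and Hoeffding. We also use the standard fact that a graph of maximum degree $\Delta$ has at most $(e\Delta)^s$ connected sets of $s$ vertices containing a given vertex.

\section{Normal networks and their spanning trees}\label{s:comb}

\subsection{Rails and blocks}

Let $N$ be normal. We use a decomposition into paths that is familiar for tree-child networks; see, for example, \cite{Zhang}. The \emph{foot} of a vertex is the least leaf that can be reached from it along tree arcs. The vertices with foot $x$ form a path $x=v_0,v_1,\dots,v_m$, joined by tree arcs $(v_i,v_{i-1})$. We call this path a \emph{rail}, with \emph{top} $v_m$. Only the top of a rail can be a reticulation, and it follows that $N$ has fewer than $4n$ vertices. Moreover,
\begin{equation}\label{e:rail}
\text{for $i<i'$, each ancestor of $v_i$ is one of $v_i,\dots,v_{i'}$ or is an ancestor of $v_{i'}$.}
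\end{equation}
If $v_i$ has a second child $h$, we call $h$ its \emph{side child} and $(v_i,h)$ its \emph{side arc}. The side child is the top of another rail. By normality, the vertices of one rail have distinct side children.

Let $k\ge600$ be an integer, to be fixed later. Each leaf $\{v_0\}$ is a \emph{leaf block}. For $i\ge1$, the set $\{v_{(i-1)k+1},\dots,v_{ik}\}$ is a \emph{block} if these vertices exist and all have two children. Leaf blocks also count as blocks. If $b$ is not a leaf block, then $b^-$ denotes the block immediately below $b$ on its rail. For a vertex $v$, let $b(v)$ be the highest block on its rail that has no vertex above $v$. All vertices of $b(v)$ are within distance $2k-1$ of $v$.

A block $b$ that is not a leaf block has $k$ side children $h$, and the $k$ blocks $b(h)$ are its \emph{inputs}. Its \emph{local arcs} are the rail arcs between vertices of $b$, the side arcs of $b$ and, for each side child $h$, the rail arcs between $h$ and the lowest vertex of $b(h)$. Leaf blocks have no inputs and no local arcs. We note that
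\begin{itemize}
\item each block is an input of at most two blocks;
\item each block has at most $3k^2$ local arcs, and each arc is local to at most three blocks.
\end{itemize}
Blocks are partially ordered by ancestry of their highest vertices. Both $b^-$ and the inputs of $b$ are lower than $b$, so definitions and proofs can proceed upwards from the leaves.

\subsection{Comparing two networks}

Let $N$ and $N'$ be normal networks on $X$. In each of them, give the vertex $v_i$ on the rail of $x$ the name $(x,i)$, and identify vertices with the same name. A vertex is \emph{common} if it and all its descendants have the same children in both networks. Leaves are common, and so are descendants of common vertices. A vertex is a reticulation exactly when it has one child, so the name of a vertex is determined by the part of the network below it. Consequently, if a vertex of $N$ and a vertex of $N'$ have the same children, and these are common, then the two vertices have the same name and are common.

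A block is \emph{common} if its vertices are. It then has the same inputs and local arcs in both networks. If $v$ is common, then $b(v)$ is the same common block in both.

We say that $N'$ \emph{imitates} $N$ if the following holds. For any set $U$ of at most three pairwise incomparable common vertices, and any set $E$ of at most two reticulation arcs of $N$ with distinct heads, there are spanning trees $T$ of $N$ and $T'$ of $N'$ such that $T$ contains $E$ and
\[
\min\{d_T(u,w),8\}=\min\{d_{T'}(u,w),8\}\qquad\text{for all }u,w\in U .
\]
The next proof works with cherries and reticulated cherries, as in \cite{BS,FM}. The extra point is to find a third common vertex nearby, which tells us which side of a reticulated cherry holds the reticulation.

\begin{thm}\label{t:comb}
If two normal networks $N$ and $N'$ on $X$ imitate each other, then $N=N'$.
\end{thm}

\begin{proof}
By symmetry it suffices to show that every vertex of $N$ is common.

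Suppose first that a vertex of $N$ has two children, both common. They are incomparable, and are at distance $2$ in any spanning tree containing the arcs from this vertex. So they are at distance $2$ in some spanning tree of $N'$, and hence share a parent in $N'$. Therefore
\begin{equation}\label{e:cherry}
\text{a vertex of $N$ with two common children is common.}
\end{equation}

Now suppose that some vertex of $N$ is not common. Let $\T$ be the set of vertices that have two children and are not common. It contains the root. Consider a vertex $u$ that is minimal in $\T$ with respect to ancestry. One child $w_1$ of $u$ is not a reticulation, and so is common. By \eqref{e:cherry} the other child $v$ is not common, so it is a reticulation. The child $w$ of $v$ is common. In particular, the root is not minimal in $\T$.

Choose $g$ minimal among the non-minimal elements of $\T$. Follow a directed path from $g$ to another element of $\T$, and let $u$ be the first vertex after $g$ that has two children. Then $u$ is minimal in $\T$, and we define $w_1,v,w$ as above. Let $z_1$ be the child of $g$ on this path. Either $z_1=u$, or $z_1$ is a reticulation with child $u$. Let $z_2$ be the other child of $g$, and let $y$ be the first common vertex met on going down the rail from $z_2$. Before reaching $y$ we pass at most one reticulation and at most one element of $\T$. So $y$ is within distance $2$ of $z_2$.

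The vertices $w,w_1,y$ are pairwise incomparable. Indeed, no common vertex is a proper ancestor of $w$ or $w_1$, because their only parents $v$ and $u$ are not common. Also, if $w$ or $w_1$ were an ancestor of $y$, then $z_1$ would be one too, and by \eqref{e:rail} it would be comparable with its sibling $z_2$.

At most two of $(g,z_1)$, $(g,z_2)$ and $(u,v)$ are reticulation arcs, and their heads are distinct. A spanning tree $T$ containing all three satisfies
\begin{equation}\label{e:three}
d_T(w,w_1)=3,\qquad d_T(w,y)=d_T(w_1,y)+1\le7 .
\end{equation}
Hence \eqref{e:three} holds in some spanning tree $T'$ of $N'$ as well. The path in $T'$ between $w$ and $w_1$ has a middle arc $(u',v')$, where $u'$ is the parent of one end and $v'$ is the parent of the other.

In a spanning tree of $N$ that contains the other arc into $v$, the distance between $w$ and $w_1$ is at least $4$. The same is therefore true in some spanning tree of $N'$, so the path just found contains a reticulation arc. Neither $w$ nor $w_1$ is a reticulation, so $v'$ is one.

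Since $y$ is incomparable with $w$ and $w_1$, the paths in $T'$ from $w$ and from $w_1$ to $y$ both pass through $u'$. Hence the child of $v'$ is the one further from $y$, which by \eqref{e:three} is $w$. Now $v$ and $v'$ have the same single child, so $v$ is common. This is a contradiction.
\end{proof}

\section{Typical histories}\label{s:typical}

Put $\delta=10^{-6}$ and $R=5k$. The constants will be chosen in this order: first $k$, which is large and absolute, and then $\mu_0$ and $c_0\le\delta$, which are small in terms of $k$ and $q$. In this section and the next we assume that $\mu\le\mu_0$ and $p\le c_0\mu$. Let $W=\lceil\delta/p\rceil$, so that
\begin{equation}\label{e:W}
\delta\le pW\le2\delta,\qquad \nu W\ge\delta/c_0 .
\end{equation}
We take $L=JW$ sites and divide them into $J$ consecutive \emph{windows} of $W$ sites. For $j\in[J]$, let $\sur j=\{j-1,j,j+1\}\cap[J]$. In this section $N$ is a normal network, and $C$ denotes positive constants depending only on $k$ and $q$.

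\subsection{Mutations}

Given a history, we define the blocks that are \emph{exceptional} at a site by working upwards. A block is \emph{not} exceptional if either
\begin{itemize}
\item none of its local arcs is hit, and at most two of its inputs are exceptional; or
\item exactly one of its local arcs is hit, and none of its inputs is exceptional.
\end{itemize}
Otherwise it is exceptional. In particular, leaf blocks are never exceptional. A block is \emph{noisy} in a window if it is exceptional at more than $\nu W/10$ of its sites.

\begin{lem}\label{l:noisy}
If $\mu_0$ is small enough, then for any $m$ distinct pairs $(b,j)$, the probability that $b$ is noisy in window $j$ for all of them is at most $\exp(-m\nu W/20)$.
\end{lem}

\begin{proof}
Join two blocks if one is an input of the other or if they share a local arc. This graph has degree at most $9k^2$. Call a connected set $K$ of blocks \emph{loaded} at a site if at least $\max\{2,|K|/9\}$ of the arcs local to its blocks are hit.

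Every component $K$ of the set of exceptional blocks is loaded. Indeed, a lowest block of $K$ has no exceptional input, so it has two hit local arcs. A block of $K$ with no hit local arc has at least three inputs in $K$. Each block is an input at most twice, so there are at most $2|K|/3$ such blocks. Each arc is local to at most three of the remaining blocks, which gives at least $|K|/9$ hit arcs.

Let $F$ be a set of blocks, and let $Y$ be the number of them that are exceptional at a given site. Different components have disjoint sets of local arcs. We sum over the possible families of components meeting $F$, and use the independence of hits on disjoint sets of arcs. This gives
\begin{align*}
\E e^Y&\le\prod_{K\cap F\ne\emptyset}\big(1+e^{|K|}\Pr\{K\text{ is loaded}\}\big)\\
&\le\exp\Big(|F|\sum_{s\ge1}\big(9e^2k^2\,2^{3k^2}\big)^s(q\mu)^{\max\{2,s/9\}}\Big)\le\exp(C\mu^2|F|),
\end{align*}
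where the product is over connected sets $K$, and $\mu_0$ is small. Hits at different sites are independent. By Markov's inequality, the probability in the lemma is at most $\exp(-m\nu W/10+C\mu^2mW)$. Finally, $C\mu^2\le\nu/20$ when $\mu_0$ is small.
\end{proof}

For two vertices $u,w$ and a window, let $\Delta(u,w)$ be the number of sites of the window at which their letters differ. For $\ell\in[R]$, we say that the pair is
\begin{itemize}
\item \emph{$\ell$-stretched} if $d_t(u,w)\le\ell$ throughout the window, but $\Delta(u,w)>(\ell+\frac1{10})\nu W$;
\item \emph{$\ell$-shrunk} if $d_t(u,w)\ge\ell$ throughout the window, but $\Delta(u,w)<(\ell-\frac1{10})\nu W$.
\end{itemize}
It is \emph{irregular} in the window if one of these holds for some $\ell\in[R]$, and \emph{regular} otherwise. The \emph{neighbourhood} of the pair is the set of vertices within distance $R$ of $u$ or $w$ in $N$.

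\begin{lem}\label{l:irregular}
Take $m$ pairs of vertices, each with a prescribed window and a prescribed $\ell\in[R]$. Suppose that pairs with the same window have disjoint neighbourhoods, and that $q\mu\le1/(40R^2)$. Conditionally on $T_1,\dots,T_L$, the probability that all the pairs are $\ell$-stretched is at most $\exp(-m\nu W/(1600R))$. The same bound holds for $\ell$-shrunk.
\end{lem}

\begin{proof}
Given the spanning trees, the sites are independent. So we may assume that all the windows are the same, and that the conditions on $d_t$ hold.

In the first case, the paths joining the pairs at any site are disjoint. The letters of a pair can differ only if some arc of its path changes the letter. Hence the numbers $\Delta(u,w)$ are dominated by independent binomial variables with parameters $\ell W$ and $\nu$. By Chernoff's inequality, each exceeds $(\ell+\frac1{10})\nu W$ with probability at most $\exp(-\nu W/(300R))$.

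For the second case, fix a site $t$. For each pair $u,w$, mark $\ell$ arcs of its path in $T_t$, forming a segment going up from $u$ and a segment going up from $w$. Either segment may be empty. Call the pair \emph{cut} if one of its marked arcs is hit. These events are independent, and have probability at least $\ell q\mu(1-Rq\mu)$.

Condition on the hits, and delete the hit arcs from $T_t$. The resulting components receive independent uniform letters. Form a multigraph on these components, with one edge for each cut pair, joining the components of its two vertices. It has no loops. For each cut pair, one of these two components has its highest vertex in the neighbourhood of the pair. So we can assign to each edge one of its ends, with different edges receiving different ends. Each connected part of the multigraph therefore has at most one cycle, and its edges can be divided into two forests. Along the edges of a forest, the events that the letters differ are independent, each with probability $\zeta=1-1/q$.

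Let $Z$ be the number of pairs whose letters differ, and put $s=1/(80R)$. By the Cauchy--Schwarz inequality, the conditional expectation of $e^{-sZ}$ is at most $f$ raised to the number of cut pairs, where
\[
f=\big(1-\zeta(1-e^{-2s})\big)^{1/2}\le e^{-\zeta s(1-s)}\le1-\zeta s(1-2s).
\]
Averaging over the hits, and using $\zeta q\mu=\nu$, we get
\[
\E e^{-sZ}\le\prod_{\text{pairs}}\exp\big(-s\nu\ell(1-2s)(1-Rq\mu)\big)
\le\prod_{\text{pairs}}\exp\big(-s\nu(\ell-\tfrac1{20})\big).
\]
Multiplying over the $W$ sites and applying Markov's inequality gives the bound $\exp(-ms\nu W/20)$, as required.
\end{proof}

\subsection{Recombinations}

Encode the active arc of a reticulation at the first site of window $j$ by a sign $\sigma_j\in\{-1,1\}$. These signs form a stationary symmetric Markov chain whose correlation between consecutive terms is $(1-2p)^W$. By \eqref{e:W}, this is at most $1-\delta$.

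\begin{lem}\label{l:azuma}
Let $(\sigma_{h,j})_{j\in[J]}$ be independent chains of this kind, indexed by $h$, with correlations in $[0,1-\delta]$. For real numbers $a_{h,j}$, not all zero, and $x>0$,
\[
\Pr\Big\{\sum a_{h,j}\sigma_{h,j}\le-x\Big\}\le\exp\Big(-\frac{\delta^2x^2}{2\sum a_{h,j}^2}\Big).
\]
\end{lem}

\begin{proof}
For a chain with correlation $r$, put $\xi_1=\sigma_1$ and $\xi_i=\sigma_i-r\sigma_{i-1}$. These are martingale differences, each with a conditional range of length $2$, and $\sigma_j=\sum_{i\le j}r^{j-i}\xi_i$. Rewriting the sum in terms of the $\xi_i$ multiplies the Euclidean norm of the coefficients by at most $1/(1-r)\le1/\delta$. The Azuma--Hoeffding inequality now applies.
\end{proof}

\subsection{Faults}

A \emph{cell} is a pair $(b,j)$, where $b$ is a block and $j\in[J]$. Two different cells $(b,j)$ and $(c,j')$ are \emph{adjacent} if $|j-j'|\le1$ and the blocks are equal, or consecutive on a rail, or one is an input of the other. Each cell has at most $3(k+5)$ neighbours. The cell $(b,j)$ is \emph{faulty} in a history if one of the following holds:
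\begin{enumerate}
\item[(F1)] $b$ is not a leaf block, and fewer than $k/3$ of its side arcs are active at the first site of window $j$;
\item[(F2)] more than $k/50$ side children of $b$ are reticulations that switch in the union of the windows in $\sur j$;
\item[(F3)] some block within distance $R$ of $b$ is noisy in a window of $\sur j$;
\item[(F4)] some pair of vertices, both within distance $R$ of $b$, is irregular in a window of $\sur j$.
\end{enumerate}

\begin{lem}\label{l:faults}
Let $\gamma=\delta^2/72$. If $\mu_0$ and $c_0$ are small enough in terms of $k$ and $q$, then for every set $F$ of cells, the probability that all cells of $F$ are faulty is at most $(8e^{-\gamma k})^{|F|}$.
\end{lem}

\begin{proof}
Let $m=|F|\ge1$. One of the four conditions must hold for at least a quarter of the cells. A union bound over the conditions and the subsets of $F$ costs a factor at most $4\cdot2^m\le8^m$. So it suffices to prove that each single condition holds throughout a set $F$ of $m$ cells with probability at most $e^{-4\gamma km}$.

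For (F1), add up over $F$ the number of active side arcs minus the number of inactive ones. The total is less than $-km/3$. Tree arcs contribute positively, and reticulation arcs contribute a sum $\sum a_{h,j}\sigma_{h,j}$. The two arcs into a reticulation have opposite signs, so $|a_{h,j}|\le1$ and $\sum a_{h,j}^2\le km$. Lemma~\ref{l:azuma} gives the bound $\exp(-\delta^2km/18)$.

For (F2), a change of parent between two consecutive sites is relevant to at most six cells. So at least $km/300$ distinct changes occur, among at most $3Wkm$ independent possibilities. Their expected number is at most $6\delta km$. Chernoff's inequality gives the bound $(1800e\delta)^{km/300}\le e^{-km/300}$.

For (F3) and (F4), choose a witness for each cell. This is a block and a window in the first case. In the second it is a pair, a window, a value of $\ell$ and one of the two types of irregularity. Since $N$ has maximum degree $3$, there are at most $C^m$ choices. For the same reason, from any choice we can greedily select at least $m/C$ witnesses to which Lemma~\ref{l:noisy} or Lemma~\ref{l:irregular} applies. The probability is thus at most $\big(Ce^{-\nu W/C}\big)^m$. By \eqref{e:W}, this is small enough when $c_0$ is small.
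\end{proof}

We call a history \emph{typical} if it has the following properties.
\begin{enumerate}
\item[(T1)] Every connected set $S$ of at least $J$ cells contains fewer than $\delta|S|/8$ faulty cells.
\item[(T2)] For any two blocks, there are at most $\delta J$ windows in which some pair with a vertex in each block is irregular.
\item[(T3)] Each reticulation switches in at most $4\delta J$ windows.
\item[(T4)] Any set of at most two reticulation arcs with distinct heads is active at the first site of at least $J/5$ windows.
\end{enumerate}

\begin{thm}\label{t:typical}
The constants $k$, $\mu_0$, $c_0$ and a constant $C_1$ can be chosen so that the following holds. If $0<\varepsilon<1$ and $J\ge C_1\log(n/\varepsilon)$, then a random history on any normal network on $X$ is typical with probability at least $1-\varepsilon$.
\end{thm}

\begin{proof}
Choose $k\ge600$ so large that $6e(k+5)(8e^{-\gamma k})^{\delta/8}\le1/4$, and then choose $\mu_0$ and $c_0$ as in the preceding lemmas. There are at most $4nJ\,(3e(k+5))^s$ connected sets of $s$ cells, and each has $2^s$ subsets. By Lemma~\ref{l:faults}, property (T1) fails with probability at most $4nJ\sum_{s\ge J}4^{-s}$.

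For (T2), fix two blocks and condition on the spanning trees. The windows are then independent. By Lemma~\ref{l:irregular} with $m=1$, a given window has an irregular pair with probability at most $2Rk^2\exp(-\nu W/(1600R))$. After decreasing $c_0$, this is at most $\delta/2$. For (T3), a reticulation switches in different windows independently, each time with probability at most $2\delta$. In both cases Hoeffding's inequality bounds the probability of failure by $e^{-J/C}$.

For (T4), the indicator that two given arcs are active is $(1+\sigma_j+\sigma'_j+\sigma_j\sigma'_j)/4$, with suitable encodings. Lemma~\ref{l:azuma} applies separately to each of the chains $\sigma$, $\sigma'$ and $\sigma\sigma'$. Except with probability $3e^{-J/C}$, each has sum at least $-J/20$, and then the count is at least $J/4-3J/80>J/5$. The case of one arc is similar.

There are $O(n^2)$ choices of blocks and arcs, so the total probability of failure is at most $Cn^2e^{-J/C}$.
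\end{proof}

\section{Two histories with the same alignment}\label{s:two}

This section involves no probability. Let $H$ and $H'$ be typical histories on normal networks $N$ and $N'$, and suppose that they have the same alignment. Primes indicate quantities belonging to $H'$. Our aim is to show that $N=N'$.

\subsection{Anchors}

We define when a common block $b$ is \emph{anchored} in a window $j$, and at the same time choose a vertex $\beta(b,j)$ of $b$, its \emph{anchor}. A leaf block is always anchored, and its anchor is the leaf. Any other common block is anchored if it has seven side arcs that are active throughout window $j$ in both histories, and whose corresponding inputs are anchored in window $j$. We fix seven such arcs, list them in order along the rail, and let $\beta(b,j)$ be the tail of the fourth.

\begin{lem}\label{l:anchor}
Suppose that $b$ is anchored in window $j$. At each site of this window at which $b$ is exceptional in neither history, $\beta(b,j)$ has the same letter in $H$ and $H'$.
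\end{lem}

\begin{proof}
For leaf blocks this holds because the alignments agree. Otherwise, let $c_1,\dots,c_7$ be the chosen inputs. Let $P_i$ be the path from $\beta(b,j)$ to $\beta(c_i,j)$ that follows the rail of $b$, the chosen side arc and the rail of $c_i$. These paths consist of local arcs that are active in both histories. Since they start at the fourth of the seven side arcs, no arc lies on more than three of them.

Say that a history \emph{spoils} $i$ if $P_i$ has a hit arc or $c_i$ is exceptional. By the definition of an exceptional block, each history spoils at most three indices. So some $i$ is spoiled by neither. In each history, $\beta(b,j)$ then has the same letter as $\beta(c_i,j)$, and by induction that letter is the same in both.
\end{proof}

\begin{lem}\label{l:compare}
Let $b$ and $c$ be distinct common blocks that are anchored in window $j$, with anchors $u$ and $w$. Suppose that, in this window and in both histories, neither block is noisy and the pair $u,w$ is regular. Then there is no $\ell\in[R-1]$ such that $d_t(u,w)\le\ell<d'_t(u,w)$ throughout the window. The same holds with $H$ and $H'$ interchanged.
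\end{lem}

\begin{proof}
Lemma~\ref{l:anchor} gives $|\Delta(u,w)-\Delta'(u,w)|\le\frac4{10}\nu W$. If there were such an $\ell$, regularity would give $\Delta(u,w)\le(\ell+\frac1{10})\nu W$ and $\Delta'(u,w)\ge(\ell+\frac9{10})\nu W$.
\end{proof}

The next lemma is where linkage enters. It lets anchoring pass up a rail and, at the same time, move to a neighbouring window.

\begin{lem}\label{l:spread}
Let $b$ be a common block other than a leaf block. Suppose that $(b,j)$ is faulty in neither history, and that in each window of $\sur j$ at most $k/50$ inputs of $b$ fail to be anchored. If $b^-$ is anchored in some window $j'\in\sur j$, then $b$ is anchored in window $j$.
\end{lem}

\begin{proof}
At least $k/3$ side arcs of $b$ are active in $H$ at the first site of window $j$. Discard those whose head switches, in either history, in the union of the windows of $\sur j$. Also discard those whose input is not anchored in window $j$ or is not anchored in window $j'$. At least $k/3-4k/50\ge7$ arcs remain. It suffices to show that each remaining arc $(u,h)$ is active in $H'$ throughout these windows.

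Suppose not. Then $h$ is a reticulation, and in $H'$ it uses the arc from its other parent $u^*$ throughout. Put $w_1=\beta(b^-,j')$ and $w_2=\beta(b(h),j')$. At every site of window $j'$, the path between them in $H$ goes up the rail from $w_1$ to $u$, along $(u,h)$, and down the rail from $h$ to $w_2$. Its length $\ell$ is less than $4k$.

Now consider the spanning tree of $H'$ at such a site. By \eqref{e:rail}, $h$ is not an ancestor of $w_1$. Since $N'$ is normal, $u$ is not an ancestor of $u^*$, and so $u$ is not an ancestor of $w_2$ in this tree. Hence the path between $w_1$ and $w_2$ contains the same two rail segments, the arc $(u^*,h)$, and also the arc into $u$. Its length is at least $\ell+1$.

The blocks $b^-$ and $b(h)$ lie within distance $R$ of $b$ in both networks, and neither (F3) nor (F4) holds at $(b,j)$. We have thus contradicted Lemma~\ref{l:compare} in window $j'$.
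\end{proof}

\subsection{Most windows are anchored}

For each common block $b$ we define a set $D(b)\subseteq[J]$, working upwards. For a leaf block, $D(b)=\emptyset$. For any other block, call the cell $(b,j)$ \emph{closed} if it is faulty in $H$ or in $H'$, or if some $j'\in\sur j$ belongs to $D(c)$ for more than $k/50$ inputs $c$ of $b$. Put
\[
D(b)=\{j:(b,j)\text{ is closed}\}\cup\{j:\sur j\subseteq D(b^-)\}.
\]
By Lemma~\ref{l:spread} and induction, $b$ is anchored in every window outside $D(b)$.

\begin{lem}\label{l:few}
Every common block $b$ satisfies $|D(b)|\le\delta J$.
\end{lem}

\begin{proof}
Let $b$ be a lowest counterexample. We construct a connected set of cells that violates (T1). Only $b$ and blocks lower than $b$ will be involved.

\emph{Step 1: tracing an interval down its rail.}
A \emph{run} is a pair $(c,I)$, where $I$ is a maximal interval in $D(c)$. Its cells are the $(c,j)$ with $j\in I$. The \emph{interior} of $I$ is $I^\circ=\{j:\sur j\subseteq I\}$. The \emph{predecessors} of $(c,I)$ are the runs $(c^-,I')$ with $\emptyset\ne I'^\circ\subseteq I$. A cell of $(c,I)$ is \emph{new} if its window is not in the interior of any predecessor. New cells are closed, and each run is a predecessor of at most one run.

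The \emph{family} of $(c,I)$ consists of this run, its predecessors, their predecessors, and so on. Suppose that it has $r$ runs and $z$ new cells. By the choice of $b$, a predecessor $(c^-,I')$ has $I'\neq[J]$, and so $|I'^\circ|\le|I'|-1$. Induction up the rail gives
\begin{equation}\label{e:erode}
|I|+r-1\le z .
\end{equation}

The new cells of the family, together with the first and last cells of all its runs, form a connected set. To see this by induction, move along $I$ from one end to the other. We meet new cells and interiors of predecessors, and no two interiors are consecutive. Each interior $I'^\circ$ is bridged by the connected set belonging to $(c^-,I')$, since each end of $I'$ is within one window of the corresponding end of $I'^\circ$, and is level with the neighbouring new cell if there is one.

Let $\Gamma(c,I)$ be this connected set together with all cells of $(c,I)$. By \eqref{e:erode}, we have $|\Gamma(c,I)|\le z+2r+|I|\le4z$.

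\emph{Step 2: passing to other rails.}
Select all runs of $b$. Suppose that a new cell $(c,j)$ in the family of a selected run is faulty in neither history. Since it is closed, there is a window $j'\in\sur j$ that lies in $D(c^*)$ for more than $k/50$ inputs $c^*$ of $c$. We say that $(c,j)$ \emph{calls} these cells $(c^*,j')$, and we select the runs containing them. Repeat until no further run is selected.

Passing to an input leads to a rail whose top is a proper descendant of the previous top, so we never return to the rail of $b$. On any other rail, with top $h$, runs are selected only at $b(h)$. Therefore different selected runs have disjoint families.

Let $z$ now be the total number of new cells in these families, and let $Q$ be the number of them that are faulty in neither history. By \eqref{e:erode}, the selected runs have at most $z$ cells in total. In particular, $z>\delta J$. A cell can be called by at most six cells, since its block is an input of at most two blocks. Hence $Qk/50\le6z$, and so $Q\le z/2$.

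\emph{Step 3: the contradiction.}
Let $S$ be the union of $\{b\}\times[J]$ and the sets $\Gamma(c,I)$ for all selected runs. A called cell is adjacent to the cell that calls it, so $S$ is connected. All its blocks are common, so this is true in both networks. Moreover,
\[
J\le|S|\le J+4z\le2z/\delta .
\]
At least $z/2\ge\delta|S|/4$ cells of $S$ are faulty in one history or the other. So in one of the histories at least $\delta|S|/8$ of them are faulty, contrary to (T1).
\end{proof}

\begin{thm}\label{t:rigid}
If typical histories on two normal networks $N$ and $N'$ have the same alignment, then $N=N'$.
\end{thm}

\begin{proof}
By Theorem~\ref{t:comb} and symmetry, it suffices to show that $N'$ imitates $N$. Let $U$ and $E$ be as in the definition of imitation. By (T4), the arcs of $E$ are active in $H$ at the first site of at least $J/5$ windows. We discard a window $j$ in any of the following cases.
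\begin{itemize}
\item For some $u\in U$, we have $j\in D(b(u))$. By Lemma~\ref{l:few}, this removes at most $3\delta J$ windows.
\item For some $u\in U$, the cell $(b(u),j)$ is faulty in either history. By (T1), applied to $\{b(u)\}\times[J]$, this removes at most $\delta J$ windows.
\item In either history, an irregular pair has its vertices in two of the blocks $b(u)$. By (T2), this removes at most $6\delta J$ windows.
\item In either history, a reticulation within distance $7$ of $U$ switches in window $j$. Fewer than $400$ vertices are within distance $7$ of a given vertex, so by (T3) this removes at most $9600\,\delta J$ windows.
\end{itemize}
At most $J/100$ windows have been discarded, so some window $j$ remains.

Let $u$ and $w$ be distinct elements of $U$. The functions $\min\{d_t(u,w),8\}$ and $\min\{d'_t(u,w),8\}$ are constant on window $j$, since no reticulation near $U$ switches. The anchors of $b(u)$ and $b(w)$ lie on the rails below $u$ and $w$, and $u$ and $w$ are incomparable in both networks. Hence in both histories the distance between the anchors exceeds the distance between $u$ and $w$ by the same constant, which is less than $4k$. As $4k+7<R$, Lemma~\ref{l:compare} shows that the two constant functions are equal. So the spanning trees of $H$ and $H'$ at the first site of window $j$ have the required properties.
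\end{proof}

\section{Main results}\label{s:main}

A \emph{reconstruction method} is a map $\Phi$ from alignments of length $L$ on $X$ to networks on $X$. It may depend on $\mu$ and $p$. We say that it \emph{succeeds with probability} $1-\varepsilon$ if, for every normal network $N$ on $X$, an alignment $A$ generated on $N$ under $RM(\mu,p)$ satisfies $\Pr\{\Phi(A)=N\}\ge1-\varepsilon$.

\subsection{Logarithmic sequence length}

\begin{thm}\label{t:main}
For every $q\ge2$ there are positive constants $\mu_0$, $c_0$ and $C_0$ with the following property. Let $0<\mu\le\mu_0$, $0<p\le c_0\mu$, $n\ge2$ and $0<\varepsilon<1$. If
\[
L\ge C_0\,p^{-1}\log(n/\varepsilon),
\]
then there is a reconstruction method for normal networks with $n$ leaves that succeeds with probability $1-\varepsilon$.
\end{thm}

\begin{proof}
Take the constants of Theorem~\ref{t:typical}, and put $J=\lceil C_1\log(n/\varepsilon)\rceil$. By \eqref{e:W}, we have $JW\le L$ for a suitable $C_0$, and we use only the first $JW$ sites. Search the finitely many histories on normal networks on $X$ for a typical one with the observed alignment. Return its network if one is found, and an arbitrary network otherwise. With probability at least $1-\varepsilon$ the true history is typical. In that case the search finds a history, and by Theorem~\ref{t:rigid} its network is the true one.
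\end{proof}

Both factors in the bound are needed.

\begin{thm}\label{t:log}
Let $n\ge6$, and let $\mu$ and $p$ be arbitrary. If a reconstruction method succeeds with probability $1/2$, then $L\ge p^{-1}\log_{16}\big(\lfloor n/6\rfloor/6\big)$.
\end{thm}

\begin{proof}
Take a rooted binary tree with four tips $u_1,u_2,w_1,w_2$, and give each tip a leaf child. Add two reticulations $h_1$ and $h_2$, each with a leaf child, and make $u_i$ a parent of $h_i$. The vertices $w_1$ and $w_2$ can be assigned as the second parents in two ways. This gives two versions of a gadget with six leaves. Join $r=\lfloor n/6\rfloor$ gadgets and the remaining leaves by a fixed binary tree. We obtain $2^r$ different normal networks, and we choose one uniformly at random.

Call a gadget \emph{silent} if both arcs $(u_i,h_i)$ are active at all sites. Gadgets are silent independently, with probability
\[
\pi=\tfrac14(1-p)^{2(L-1)}\ge\tfrac14\,16^{-pL}.
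\]
Given which gadgets are silent, their versions are uniform and independent of the alignment and of the other versions. So any method is correct with probability at most $(1-\pi/2)^r\le e^{-r\pi/2}$. If this is at least $1/2$, then $r\,16^{-pL}\le8\ln2<6$.
\end{proof}

\subsection{Exponential sequence length}

Consider the mutation process on the complete binary tree of height $r$. We say that \emph{ancestral reconstruction fails} at $\mu$ if, for any two root letters, the total variation distance between the resulting distributions at the leaves tends to $0$ as $r\to\infty$. This happens whenever $q\mu>1/2$, because the expected number of leaves joined to the root by a path without hits is $(2(1-q\mu))^r$. For $q=2$ it happens exactly when $2(1-2\mu)^2\le1$ \cite{BRZ,EKPS}.

\begin{thm}\label{t:exp}
Suppose that either
\begin{enumerate}
\item[(i)] $1-2p\le(q\mu)^2/5$; or
\item[(ii)] ancestral reconstruction fails at $\mu$, and $p>0$ is arbitrary.
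\end{enumerate}
Then there are constants $c,C>0$, depending on $q$, $\mu$ and $p$, with the following property. For all large $n$ there are two different normal networks with $n$ leaves whose distributions on alignments of any length $L$ are within total variation distance $CLe^{-cn}$.
\end{thm}

\begin{proof}
\emph{The networks.} Let $r\ge0$ be a constant, chosen below, and let $m=\lfloor(n-4)/2^r\rfloor$. The root has children $u_0$ and $w_0$. These begin directed paths $u_0,\dots,u_{m+1}$ and $w_0,\dots,w_{m+1}$, which end in leaves. For $i\in[m]$, add a reticulation $h_i$ with parents $u_i$ and $w_i$. Its child is the root of a complete binary tree of height $r$. Attach a leaf $y$ to $w_0$, and a binary tree on the remaining leaves to $u_0$. This is a normal network $N$. Let $N'$ be obtained by exchanging the labels of $u_{m+1}$ and $w_{m+1}$. The networks are different, since only one of these two leaves is a descendant of the parent of $y$.

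Let $P_a$ be the distribution of the letters at the leaves below $h_i$ when the active parent of $h_i$ has letter $a$. Put $\alpha=1-\sum_x\min_aP_a(x)$. We can write $P_a=(1-\alpha)Q+\alpha Q_a$ for distributions $Q$ and $Q_a$, where $Q$ does not depend on $a$. Put $\lambda=1-2p$ and $\kappa=1-(q\mu)^2$. We choose $r$ so that
\begin{equation}\label{e:subcrit}
4\alpha^2\kappa\lambda<(1-\kappa)(1-\lambda).
\end{equation}
In case (i) this holds with $r=0$. In case (ii) it holds for large $r$. Indeed, for a fixed letter $a'$, the number $\alpha$ is at most the sum over $a$ of the total variation distances between $P_a$ and $P_{a'}$, and these tend to $0$.

\emph{A percolation process.} For each site $t$, introduce a node $S_{i,t}$ for $0\le i\le m+1$, recording the letters of $u_i$ and $w_i$. For $i\in[m]$, introduce a node $Y_{i,t}$ recording the active parent of $h_i$. The model on $N$ can be generated using three kinds of independent bonds.
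\begin{itemize}
\item The \emph{vertical} bond $S_{i,t}S_{i+1,t}$ is open unless both $(u_i,u_{i+1})$ and $(w_i,w_{i+1})$ are hit at site $t$. It is open with probability $\kappa$.
\item The \emph{horizontal} bond $Y_{i,t}Y_{i,t+1}$ is open with probability $\lambda$. If it is open, the choice of parent is copied. Otherwise it is made afresh, uniformly at random.
\item The \emph{link} $S_{i,t}Y_{i,t}$ is open with probability $\alpha$. If it is open, the letters at the leaves below $h_i$ are drawn from $Q_a$, where $a$ is the letter of the active parent. Otherwise they are drawn from $Q$.
\end{itemize}
To \emph{reverse} a node $S_{i,t}$ is to exchange its two letters, and to reverse a node $Y_{i,t}$ is to change the active parent.

Condition on the bonds. The joint probability of the node values and the leaf letters is a product. One factor describes the top of the network and involves only the nodes $S_{0,t}$. The factor of a closed bond involves no node values. The factor of an open bond is unchanged when both of its ends are reversed.

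Suppose that no open path joins a node $S_{0,t}$ to a node $S_{m+1,t'}$. Reverse every node that is joined by an open path to some $S_{m+1,t'}$, including these nodes themselves. This preserves the joint probability, and its only effect on the alignment is to exchange the sequences of $u_{m+1}$ and $w_{m+1}$. So the total variation distance in the theorem is at most the probability that there is such an open path.

\emph{Counting paths.} A self-avoiding path of this kind has $L$ possible starting nodes and uses more than $m$ vertical bonds. It consists of straight vertical stretches separated by detours. Each detour is made of a link, a straight horizontal stretch and another link. All stretches are non-empty. By \eqref{e:subcrit}, we can choose $x>1$ with $x\kappa<1$ such that
\[
V=\frac{2x\kappa}{1-x\kappa}\qquad\text{and}\qquad B=\frac{2\alpha^2\lambda}{1-\lambda}
\]
satisfy $VB<1$. Giving each vertical bond an extra weight $x$, we see that the expected number of open paths is at most $Lx^{-m}\sum_{s\ge0}V^{s+1}B^s$. Since $m$ grows linearly with $n$, the result follows.
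\end{proof}

The two networks in this proof do have different distributions. The leaf $y$ is joined to the leaf $w_{m+1}$ of $N$ by a path of $m+2$ tree arcs, and to the leaf of $N'$ with the same label by a path of $m+4$ tree arcs. Counting the sites at which these two leaves agree separates the networks once $L$ is a sufficiently large exponential in $n$. The obstruction is therefore the amount of data, and not a failure of identifiability.

Let $L^*(n)$ be the least $L$ for which some reconstruction method succeeds with probability $2/3$, or $\infty$ if there is none.

\begin{cor}\label{c:phase}
Fix $q$, $\mu$ and $p$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\mu\le\mu_0$ and $p\le c_0\mu$, then $L^*(n)=\Theta(p^{-1}\log n)$, with implied constants depending only on $q$.
\item[(ii)] If $p\ge\frac12-(q\mu)^2/10$, or if ancestral reconstruction fails at $\mu$, then $L^*(n)\ge e^{\Omega(n)}$.
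\end{enumerate}
\end{cor}

\begin{proof}
Part (i) combines Theorems~\ref{t:main} and~\ref{t:log}. A method that succeeds with probability $2/3$ on two different networks forces their distributions to be at total variation distance at least $1/3$. So part (ii) follows from Theorem~\ref{t:exp}.
\end{proof}

\section{Discussion}

We have shown that, under $RM(\mu,p)$ with a suitable fixed choice of parameters, every normal network can be recovered from logarithmically many sites, as is the case for trees. This depends on linkage in an essential way. Keeping the same mutation parameter and making the sites nearly independent raises the requirement to an exponential.

Our results have several limitations. First, Theorem~\ref{t:main} concerns the information in the alignment, and its method is an exhaustive search. It would be valuable to achieve the same bound in polynomial time. The constants that our proof provides are also far too extreme to be of practical use.

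Second, the class considered in \cite{FM} includes tree-child networks with shortcuts, which we have not treated. Normality is used in Theorem~\ref{t:comb} and, more seriously, in Lemma~\ref{l:spread}. There it ensures that a side child that uses its other parent moves further away. With shortcuts, a side branch can pass for the continuation of a rail, and the count in Lemma~\ref{l:few} no longer applies. We expect Theorem~\ref{t:main} to extend to these networks, but have not proved it. We have also kept the assumption of \cite{FM} that $\mu$ and $p$ are the same throughout the network, and we have taken them to be known.

Finally, Corollary~\ref{c:phase} leaves a range of parameters undecided. Is there a single curve in the $(\mu,p)$-plane separating logarithmic from exponential sequence length, or is there an intermediate polynomial phase? And for small $\mu$, is a condition such as $p\le c_0\mu$ really needed, or does every fixed $p<1/2$ suffice?

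\begin{thebibliography}{99}

\bibitem{Abbe} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly and N. Srivastava, Group synchronization on grids, \emph{Math. Stat. Learn.} 1 (2018), 227--256.

\bibitem{Allman} E. S. Allman, C. An\'e, H. Ba\~nos and J. A. Rhodes, Beyond level-1: identifiability of a class of galled tree-child networks, \emph{Bull. Math. Biol.} 87 (2025).

\bibitem{BRZ} P. M. Bleher, J. Ruiz and V. A. Zagrebnov, On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice, \emph{J. Stat. Phys.} 79 (1995), 473--482.

\bibitem{BS} M. Bordewich and C. Semple, Determining phylogenetic networks from inter-taxa distances, \emph{J. Math. Biol.} 73 (2016), 283--303.

\bibitem{Brits} J. Brits, N. Holtgrefe, L. van Iersel and S. Martin, On tree-network distinguishability and full identifiability of phylogenetic networks, arXiv:2607.12919 (2026).

\bibitem{DMR} C. Daskalakis, E. Mossel and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture, \emph{Probab. Theory Related Fields} 149 (2011), 149--189.

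\bibitem{Dennis} E. Dennis, A. Kitaev, A. Landahl and J. Preskill, Topological quantum memory, \emph{J. Math. Phys.} 43 (2002), 4452--4505.

\bibitem{Englander} A. K. Englander, M. Frohn, E. Gross, N. Holtgrefe, L. van Iersel, M. Jones and S. Sullivant, Identifiability of phylogenetic level-2 networks under the Jukes--Cantor model, bioRxiv preprint (2025).

\bibitem{ESSW} P. L. Erd\H{o}s, M. A. Steel, L. A. Sz\'ekely and T. J. Warnow, A few logs suffice to build (almost) all trees (I), \emph{Random Structures Algorithms} 14 (1999), 153--184.

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, \emph{Ann. Appl. Probab.} 10 (2000), 410--433.

\bibitem{FM} A. Francis and V. Moulton, Identifiability of tree-child phylogenetic networks under a probabilistic recombination-mutation model of evolution, \emph{J. Theoret. Biol.} 446 (2018), 160--167; arXiv:1712.04223.

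\bibitem{Frohn} M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones and S. Kelk, Bounds on the sequence length sufficient to reconstruct binary level-1 phylogenetic networks under the CFN model, arXiv:2511.22736 (2025).

\bibitem{Gross} E. Gross, L. van Iersel, R. Janssen, M. Jones, C. Long and Y. Murakami, Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes, \emph{J. Math. Biol.} 83 (2021), 32.

\bibitem{Kim} Y. Kim, E. Mossel, G. Ramnarayan and P. Turner, Efficient reconstruction of stochastic pedigrees, arXiv:2005.03810 (2020).

\bibitem{KP} A. A. Kovalev and L. P. Pryadko, Fault tolerance of quantum low-density parity check codes with sublinear distance scaling, \emph{Phys. Rev. A} 87 (2013), 020304.

\bibitem{Mossel03} E. Mossel, On the impossibility of reconstructing ancestral data and phylogenies, \emph{J. Comput. Biol.} 10 (2003), 669--676.

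\bibitem{Mossel04} E. Mossel, Phase transitions in phylogeny, \emph{Trans. Amer. Math. Soc.} 356 (2004), 2379--2404.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, \emph{Math. Stat. Learn.} 2 (2019), 1--24.

\bibitem{Thatte} B. D. Thatte, Reconstructing pedigrees: some identifiability questions for a recombination-mutation model, \emph{J. Math. Biol.} 66 (2013), 37--74.

\bibitem{Toom} A. L. Toom, Stable and attractive trajectories in multicomponent systems, in \emph{Multicomponent Random Systems}, Dekker, New York, 1980, 549--575.

\bibitem{Willson} S. J. Willson, Properties of normal phylogenetic networks, \emph{Bull. Math. Biol.} 72 (2010), 340--358.

\bibitem{Zhang} L. Zhang, N. Abhari, C. Colijn and Y. Wu, A fast and scalable method for inferring phylogenetic networks from trees by aligning lineage taxon strings, \emph{Genome Res.} 33 (2023), 1053--1060.

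\end{thebibliography}

\end{document}
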